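# Covering a Convex Cone by Zones: A Solution of Fejes Tóth's Zone Problem in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonzero closed convex cone in a finite dimensional Hilbert space, and let $\theta_{\max}(K)$ be its maximal angle. A zone of width $w$ is the set of unit vectors within angle $w/2$ of a linear hyperplane. The unit vectors of the dual cone of $K$ fit in one zone of width $\pi-\theta_{\max}(K)$. We prove that no finite family of zones of smaller total width covers them. This answers a question raised by L. Fejes Tóth in 1973, in every dimension and without symmetry assumptions: a convex spherical domain covered by finitely many zones of total width $w\le\pi$ is covered by a single zone of width $w$. As an application, the maximal angle is subadditive on nonseparable families formed by one arbitrary cone and finitely many revolution cones.

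*Mathematics Subject Classification:* 52A55, 52C17, 52A20

## 1. Introduction

In what follows $H$ is a real Hilbert space of finite dimension at least two, $S_H$ is its unit sphere, and $\Xi(H)$ is the family of its nonzero closed convex cones. The dual cone and the maximal angle of $K\in\Xi(H)$ are

$$K^+=\{x\in H:\langle x,u\rangle\ge0\ \ \forall u\in K\},\qquad \theta_{\max}(K)=\sup_{u,v\in K\cap S_H}\arccos\langle u,v\rangle .$$

The radius of pointedness $\rho(K)$ is the bounded Pompeiu-Hausdorff distance from $K$ to the nonpointed cones. Iusem and Seeger proved that $\rho(K)=\cos(\theta_{\max}(K)/2)$, first for maximal angles up to 120 degrees [6] and later in general [7]. A key step in [6] is the identity

$$\min_{z\in S_H}\max\{\operatorname{dist}[z,K],\operatorname{dist}[-z,K]\}=\cos\big(\theta_{\max}(K)/2\big).\tag{1}$$

This identity can be read as a covering statement. For $z\in S_H$ and $0\le\alpha\le\pi/2$, the set

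$$\{x\in S_H:|\langle x,z\rangle|\le\sin\alpha\}$$

is called a *zone of width* $2\alpha$. If $K\ne H$, Moreau's decomposition shows that the maximum in (1) is the largest value of $|\langle x,z\rangle|$ on $K^+\cap S_H$. Hence the narrowest zone containing $K^+\cap S_H$ has width $\pi-\theta_{\max}(K)=2\arcsin\rho(K)$.

Our aim is to show that nothing is gained by using several zones.

**Theorem 1.** *Let $K\in\Xi(H)$.*

(a) *Let $z_1,\dots,z_m\in S_H$, and let $\alpha_1,\dots,\alpha_m>0$ satisfy*

$$\theta_{\max}(K)+2(\alpha_1+\cdots+\alpha_m)\le\pi.\tag{2}$$

*Then there is a unit vector $x\in K^+$ such that*

$$|\langle x,z_i\rangle|\ge\sin\alpha_i\qquad(1\le i\le m).\tag{3}$$

(b) *The set $K^+\cap S_H$ is covered by one zone of width $\pi-\theta_{\max}(K)$, and by no finite family of zones of smaller total width.*

Every closed convex cone other than $H$ is of the form $K^+$, so (b) applies to all closed spherically convex sets lying in a hemisphere. The proof combines a fixed point criterion with two constructions, one for total widths of at least 105 degrees and one for smaller ones.

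## 2. Link to plank problems

Bang [1] proved that planks covering a convex body in Euclidean space have total width at least the width of the body. Fejes Tóth [3] proposed two spherical counterparts. His *zone conjecture* asserts that zones covering the whole sphere have total width at least $\pi$. His *zone problem* asks whether a convex spherical domain covered by zones of total width $w$ can be covered by one zone of width $w$.

The conjecture was proved by Jiang and Polyanskii [8]. Polynomial proofs and extensions are given in [10] and [4], and a related theorem on caps in [11]. For the zone problem, the closest published result that we know is [8, Corollary 8], which treats centrally symmetric domains. Such a domain contains a cap of the same width, and this reduces the question to the whole sphere.

No such reduction is available in general. The positive orthant of $\mathbb R^n$ needs a zone of width $\pi/2$, whereas its inscribed cap has radius $\arcsin(n^{-1/2})$. Theorem 1(b) settles the zone problem for all convex domains.

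We borrow two ideas. One is Bang's search for an uncovered point among the vertices of a zonotope, in the extremal form due to Bognár [2]. The other is the merging of zones introduced in [8]. We use them to build, around each unit vector $e$, a small set of uncovered points. A fixed point argument then selects $e$ so that one of these points lies in $K^+$.

## 3. A criterion for reaching the dual cone

In this section $0<\alpha<\pi/2$, and $K\in\Xi(H)$ satisfies $\theta_{\max}(K)\le\pi-2\alpha$. In particular, $K$ is pointed. Throughout the paper we write

$$\tau=\max\{0,-\cot2\alpha\}.$$

Thus $\tau=0$ if $\alpha\le\pi/4$, and $\tan\alpha-\tau=1/\sin2\alpha$ if $\alpha\ge\pi/4$. To a finite family of vectors $u_k$ we attach the numbers

$$W=\max_{\|n\|=1}\sum_k|\langle u_k,n\rangle|,\qquad U=\sum_k\|u_k\|.$$

Clearly $W\le U$.

**Lemma 1.** *Let a unit vector $e$ be a finite sum of vectors $g_k\in K$. Write $g_k=h_ke-u_k$ with $u_k\perp e$. Then*

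$$(\tan\alpha-\tau)W+\tau U\le1.\tag{4}$$

*Proof.* Put $\theta=\pi-2\alpha$. Take $n$ attaining $W$, and split the indices according to the sign of $\langle u_k,n\rangle$. Since $\sum u_k=0$, the two partial sums of the $g_k$ have the form

$$G_\pm=h_\pm e\mp v\in K,\qquad h_++h_-=1,\qquad W\le2\|v\|.$$

If $v=0$, all $u_k$ vanish and (4) is trivial. So let $v\neq0$.

Suppose that $\alpha\le\pi/4$. The angle between $G_+$ and $G_-$ is at most $\theta$, and its cotangent is $(h_+h_--\|v\|^2)/\|v\|$. As $h_+h_-\le1/4$, we get

$$\frac1{2\|v\|}-2\|v\|\ge2\cot\theta=\tan\alpha-\cot\alpha.$$

Hence $2\|v\|\le\cot\alpha$, which gives (4).

Suppose that $\alpha>\pi/4$, so that $\cos\theta>0$. Let $U_\pm$ be the two parts of $U$, and put $N_\pm=(h_\pm^2+U_\pm^2)^{1/2}\le\sum_\pm\|g_k\|$. Summing the inequalities $\langle g_k,g_l\rangle\ge\|g_k\|\|g_l\|\cos\theta$ and $\langle g_k,e\rangle\ge\|g_k\|\cos\theta$, we obtain

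$$h_+h_--\|v\|^2\ge N_+N_-\cos\theta,\qquad h_\pm\ge N_\pm\cos\theta.$$

We may therefore write $(h_\pm,U_\pm)=N_\pm(\cos\phi_\pm,\sin\phi_\pm)$ with $\phi_\pm\in[0,\theta]$. The identity

$$\sin(\theta-\phi_+)\sin(\theta-\phi_-)=\cos\phi_+\cos\phi_--\cos\theta\cos(\theta-\phi_+-\phi_-)$$

yields $\|v\|^2\le N_+N_-\sin(\theta-\phi_+)\sin(\theta-\phi_-)$. Consequently,

$$W\le N_+\sin(\theta-\phi_+)+N_-\sin(\theta-\phi_-)=\sin\theta-U\cos\theta.$$

Division by $\sin\theta$ gives (4). □

Call a set $\mathcal X\subset e^\perp$ *admissible* if

$$\sum_k\langle X_k,u_k\rangle\le(\tan\alpha-\tau)W+\tau U$$

for all finite families $X_k\in\mathcal X$ and $u_k\in e^\perp$. Admissibility will be checked by taking convex combinations of bounds of the following evident type. If $B_H$ is the closed unit ball, then

$$\mathcal X\subset\sum_i[-v_i,v_i]+bB_H\quad\Longrightarrow\quad\sum_k\langle X_k,u_k\rangle\le\Big(\sum_i\|v_i\|\Big)W+bU.\tag{5}$$

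**Proposition 1.** *Let $\Lambda$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:(K\cap S_H)\times\Lambda\to\Lambda$ be continuous. For $(e,p)\in(K\cap S_H)\times\Lambda$, let $\mathcal X(e,p)\subset e^\perp$ be nonempty and admissible. Assume that $\mathcal X$ has compact graph. Then there are $e$, $p$ and $X\in\mathcal X(e,p)$ such that*

$$\Phi(e,p)=p,\qquad e+X\in K^+.$$

*Proof.* Let $B$ be a compact convex base of $K$. For $g\in B$ write $e=g/\|g\|$. Let $\Gamma(g,p)$ be the convex hull of the points of $B$ that minimize $\langle e+X,\cdot\rangle$ over $B$ for some $X\in\mathcal X(e,p)$. The map $(g,p)\mapsto\Gamma(g,p)\times\{\Phi(e,p)\}$ has nonempty convex values and closed graph. By Kakutani's theorem [9], it has a fixed point.

At that point $e=\sum_kg_k$, where $g_k$ is a positive multiple of a minimizer of $\langle e+X_k,\cdot\rangle$ over $B$, and $X_k\in\mathcal X(e,p)$. Admissibility and Lemma 1 give

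$$\sum_k\langle e+X_k,g_k\rangle=1-\sum_k\langle X_k,u_k\rangle\ge0.$$

Some term on the left is nonnegative. For that $k$, the form $\langle e+X_k,\cdot\rangle$ is nonnegative on all of $B$. □

## 4. Total width of at least 105 degrees

From now on $\alpha=\alpha_1+\cdots+\alpha_m$. Put $v_i=(\sin\alpha_i)z_i$. The family of zones is called *reduced* if

$$\Big\|\sum_{i\in I}\varepsilon_iv_i\Big\|\le\sin\Big(\sum_{i\in I}\alpha_i\Big)\tag{6}$$

for every index set $I$ and all signs $\varepsilon_i$. The next lemma is due to Jiang and Polyanskii [8, Section 2]. We recall its short proof.

**Lemma 2.** *Let $\alpha<\pi/2$. There is a reduced family with the same total width such that every unit vector satisfying (3) for the new family satisfies it for the original one.*

*Proof.* Let $I$ be a minimal set violating (6). Then $|I|\ge2$, and we may take all signs positive. Put $w=\sum_Iv_i$, $\gamma=\sum_I\alpha_i$ and $\gamma_i=\gamma-\alpha_i$. If the angle between $w$ and $z_i$ exceeded $\gamma_i$ for some $i\in I$, then

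$$\|w-v_i\|^2>(\|w\|-\sin\alpha_i\cos\gamma_i)^2+\sin^2\alpha_i\sin^2\gamma_i\ge\sin^2\gamma_i,$$

contrary to minimality. By the triangle inequality on the sphere, a unit vector with $|\langle x,w\rangle|\ge\|w\|\sin\gamma$ therefore satisfies (3) for all $i\in I$. Replace these zones by the zone of width $2\gamma$ with normal $w/\|w\|$, and repeat. □

**Lemma 3.** *Let $7\pi/24\le\alpha<\pi/2$, $a=\tan\alpha$ and $\tau<b\le a$. Put*

$$T=\sqrt{\frac{a^2-b^2}{1+b^2}},\qquad L=\frac{\alpha}{\cos\alpha\,\sqrt{1+b^2}}.\tag{7}$$

*Then*

$$\frac\tau b\Big(1-\frac ba\Big)T+\Big(1-\frac\tau b\Big)L\le a-\tau.$$

*Proof.* The claim is equivalent to $(b-\tau)(L-a)\le\tau(a-T)(1-b/a)$. With $\omega=(\alpha/\sin\alpha)^2-1$, we have

$$L-a\le\frac{L^2-a^2}{2a}=\frac{a(\omega-b^2)}{2(1+b^2)},\qquad a-T\ge\frac{a^2-T^2}{2a}=\frac{ab^2}{2(1+b^2)\sin^2\alpha}.$$

Since $b^2\ge4\tau(b-\tau)$, it suffices to show that

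$$k(1-b/a)+b^2\ge\omega,\qquad\text{where }k=4\tau^2/\sin^2\alpha.\tag{8}$$

The numbers $k$, $a$ and $\omega$ increase with $\alpha$. If $k\ge k_0>0$ and $a\ge a_0>0$, the left side of (8) is at least $k_0-k_0^2/(4a_0^2)$. There are three ranges.

- If $7\pi/24\le\alpha\le5\pi/16$, take $k_0=0.45$ and $a_0=1.3$. The left side exceeds $0.42$, while $\omega<0.40$.
- If $5\pi/16\le\alpha\le5\pi/12$, take $k_0=0.99$ and $a_0=1.49$. The left side exceeds $0.87$, while $\omega<0.84$.
- If $\alpha\ge5\pi/12$, then $b^2>\tau^2\ge3>\omega$. □

**Proposition 2.** *Theorem 1(a) holds when $7\pi/24\le\alpha<\pi/2$.*

*Proof.* By Lemma 2, we may assume (6).

*Step 1. Uncovered points around $e$.* All the sums $w=\sum_i\varepsilon_iv_i$ have norm at most $\sin\alpha<1$. For $e\in S_H$, let $s(e)>0$ be the largest number such that all the points $s(e)e+w$ lie in $B_H$. It depends continuously on $e$. Those points that lie on $S_H$ will be called *contact points*.

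Let $x=s(e)e+w$ be a contact point. The inequality $\|x-2\varepsilon_iv_i\|\le1$ gives $\varepsilon_i\langle x,z_i\rangle\ge\sin\alpha_i$, so $x$ satisfies (3). The inequality $\|s(e)e-w\|\le1$ gives $\langle x,e\rangle\ge s(e)$. Define

$$\mathcal X(e)=\{x/\langle x,e\rangle-e:\ x\text{ is a contact point}\}.$$

This map has compact graph. By Proposition 1, with $\Lambda$ a singleton, it remains to prove that $\mathcal X(e)$ is admissible.

*Step 2. An ellipsoid containing $\mathcal X(e)$.* Put $c=\cos\alpha$ and $a=\tan\alpha$. Choose a contact point $x_*=h_*e+s_*n$ with $h_*$ smallest, where $n\perp e$ is a unit vector and $s_*\ge0$. Write an arbitrary contact point as $x=he+x_1n+y$, with $y\perp e,n$.

The vectors $(x-x_*)/2$ and $(x+x_*)/2-s(e)e$ are signed sums of the $v_i$ over complementary index sets. Since $s(e)\le h_*\le h$, condition (6) provides $\gamma\in[0,\alpha]$ with

$$d_1:=\|x-x_*\|/2\le\sin\gamma,\qquad d_2:=\|(x+x_*)/2-h_*e\|\le\sin(\alpha-\gamma).$$

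By the law of cosines, $d_1^2+d_2^2+2cd_1d_2\le\sin^2\alpha$. On the other hand,

$$d_1^2+d_2^2=1-hh_*,\qquad4d_1^2d_2^2=(h-h_*)^2+s_*^2\|y\|^2.$$

Therefore

$$c\sqrt{(h-h_*)^2+s_*^2\|y\|^2}\le hh_*-c^2.$$

The choice $x=x_*$ shows that $h_*=c\sqrt{1+b^2}$ for some $b\in[0,a]$. Squaring gives

$$c^2s_*^2\|y\|^2\le(h^2-c^2)(h_*^2-c^2).$$

For $X_1=x_1/h$ and $Y=y/h$, this reads $s_*^2\|Y\|^2\le c^2b^2(a^2-X_1^2-\|Y\|^2)$. Since $s_*^2+c^2b^2=\sin^2\alpha$, we arrive at

$$\|Y\|^2\le b^2(1-X_1^2/a^2).\tag{9}$$

*Step 3. Admissibility.* Let $T$ and $L$ be as in (7), so that $T=s_*/h_*$ and $L=\alpha/h_*$. We have $|X_1|\le T$. In the decomposition

$$X_1n+Y=(1-b/a)X_1n+\big((b/a)X_1n+Y\big),$$

the last term has norm at most $b$, by (9). Moreover, $\mathcal X(e)$ lies in the projection of $h_*^{-1}\sum_i[-v_i,v_i]$ onto $e^\perp$. Hence (5) gives

$$\sum_k\langle X_k,u_k\rangle\le(1-b/a)TW+bU,\qquad\sum_k\langle X_k,u_k\rangle\le LW.$$

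If $b\le\tau$, the first bound is at most $(a-b)W+bU\le(a-\tau)W+\tau U$. If $b>\tau$, combine the two bounds with weights $\tau/b$ and $1-\tau/b$, and apply Lemma 3. □

## 5. Three lemmas for smaller total widths

For $\alpha\le7\pi/24$ we shall place a zonotope in $e^\perp$ and wrap it onto the sphere by the exponential map

$$\exp_e\xi=(\cos\|\xi\|)\,e+\frac{\sin\|\xi\|}{\|\xi\|}\,\xi.$$

This map is 1-Lipschitz from the Euclidean distance to the angular distance. Quotients such as $\sin r/r$ are extended by continuity at zero. We put

$$\kappa=\kappa(R)=\frac16+\frac{R^2}{30}.$$

The first lemma bounds the loss caused by wrapping one edge of the zonotope.

**Lemma 4.** *Let $e,n$ be orthonormal, $\xi\in e^\perp$ and $t>0$. Suppose that $r=\|\xi\|$ and $r'=\|\xi-2tn\|$ are at most $R$, where $R^2\le0.84$. Define $D>0$ and $|\beta|<\pi/2$ by*

$$\cos r=D\cos(\beta+t),\qquad\cos r'=D\cos(\beta-t).\tag{10}$$

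*If $y=\operatorname{dist}[\xi,\mathbb Rn]$, then*

$$\langle\exp_e\xi,\ n\cos\beta-e\sin\beta\rangle\ge(1-\kappa y^2)\sin t.$$

*Proof.* Note that $t\le R$. Put $r(s)=\sqrt{s^2+y^2}$. The function $f(s)=\cos r(s)$ satisfies

$$f''+f=-y^2j(r(s)),\qquad j(r)=\frac{\sin r-r\cos r}{r^3}\ge\frac13-\frac{r^2}{30}.$$

Let $s_0=\langle\xi,n\rangle$. The components of $\exp_e\xi$ along $e$ and $n$ are $C=f(s_0)$ and $S=-f'(s_0)$. Variation of constants on $[s_0-2t,s_0]$, where $r(s)\le R$, gives

$$\cos r'=C\cos2t+S\sin2t-2G\sin^2t$$

for some $G\ge j_0y^2$, with $j_0=1/3-R^2/30$. Comparison with (10) shows that

$$S=D\sin(\beta+t)+G\tan t.\tag{11}$$

In particular $\tan(\beta+t)\le S/C\le\tan R$, so $\beta+t\le R$. Exchanging the two ends of the edge gives $-\beta+t\le R$. Hence $|\sin\beta|\le\sin R\cos t$.

Let $F=S\cos\beta-C\sin\beta$ be the quantity to be estimated. By (11),

$$F=\Big(D+\frac{G\cos\beta}{\cos t}\Big)\sin t>0.$$

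Squaring and using (11) again, we obtain

$$\frac{F^2}{\sin^2t}=C^2+S^2+2GC+G^2\Big(1-\frac{\sin^2\beta}{\cos^2t}\Big)\ge1-y^2\Big(\frac{\sin^2r}{r^2}-2j_0\cos r\Big)+y^4j_0^2\cos^2R.$$

For $r\le1$, the alternating Taylor series give

$$\frac{\sin^2r}{r^2}-\frac23\cos r\le\frac13+\frac{r^4}{60}+\frac{r^6}{1080}\le\frac13+\frac{r^4}{56},\qquad\cos r\le1-\frac{11r^2}{24}.$$

Since $11/360-1/56>1/80$ and $y\le r\le R$, it follows that

$$\frac{\sin^2r}{r^2}-2j_0\cos r\le2\kappa-\frac{y^2R^2}{80}.$$

It remains to check that $R^2/80+j_0^2\cos^2R\ge\kappa^2$. For $R^2\le0.84$ we have $\kappa^2<0.038$ and $j_0^2\cos^2R>0.0345$. This suffices when $R^2\ge0.3$. When $R^2\le0.3$, we have $j_0^2\cos^2R>0.07$. Thus $F^2\ge(1-\kappa y^2)^2\sin^2t$. □

The next lemma will bound these losses on average.

**Lemma 5.** *Let $p_i>0$ with $\sum p_i=1$, let $n_i\in H$, and put $\bar n=\sum p_in_i$. For arbitrary signs $\varepsilon_{ij}$,*

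$$\sum_ip_i\Big(1+\frac25p_i^2\Big)\Big\|\sum_jp_j\varepsilon_{ij}(n_j-n_i)\Big\|^2\le\frac{36}{25}\sum_ip_i\|n_i-\bar n\|^2.$$

*Proof.* Both sides add over orthonormal coordinates and are invariant under translation. So it suffices to consider real numbers $\gamma_1\le\dots\le\gamma_m$ with $\sum p_i\gamma_i=0$, and to replace the inner sum by $g_i=\sum_jp_j|\gamma_j-\gamma_i|$.

Divide $[-1,1]$ into consecutive intervals $I_i$ of lengths $2p_i$. Let $\gamma$ and $g$ be the step functions equal to $\gamma_i$ and $g_i$ on $I_i$, and put $y(s)=\int_{-1}^s\gamma$. Then $y(\pm1)=0$ and $g=s\gamma-y$. Integration by parts gives $\int g^2=\int(s^2\gamma^2+2y^2)$.

Let $C=36/25$, and consider the Legendre function

$$\varphi(s)=1-\frac{5s}6\operatorname{artanh}\frac{5s}6.$$

It is concave, and it is positive on $[-1,1]$ because $\log11<12/5$. With $\psi=(C-s^2)\varphi'$, we have

$$\psi'=-2\varphi,\qquad\varphi-s\varphi'=\frac C{C-s^2}.$$

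The classical Picone identity now yields

$$C\!\int\gamma^2-\int g^2=\int(C-s^2)\Big(\gamma-\frac{\varphi'}\varphi y\Big)^2=\int\frac{(C\gamma+g\psi)^2}{(C-s^2)\varphi^2}.\tag{12}$$

The function $C\gamma_i+g_i\psi$ is monotone. Let $s_i$ minimize its absolute value on the closure of $I_i$. For $s\in I_i$,

$$|C\gamma_i+g_i\psi(s)|\ge2g_i\Big|\int_{s_i}^s\varphi\Big|.$$

By concavity, the last integral is at least $|s-s_i|\varphi(s)/2$ in absolute value. On one side of $s_i$ the function $\varphi$ decreases away from $s_i$, and there the factor $1/2$ can be dropped. So the contribution of $I_i$ to the right side of (12) is at least

$$\frac{4g_i^2}{3C}\min_{0\le l\le2p_i}\Big(l^3+\frac{(2p_i-l)^3}4\Big)=\frac{32}{27C}\,p_i^3g_i^2\ge\frac45\,p_i^3g_i^2.$$

Sum over $i$ and divide by two. □

The last lemma shows that the room left by Lemma 1 pays for the losses. Put $\lambda_0=\sqrt{61}/6$, so that $\frac{36}{25}(\lambda_0^2-1)=1$.

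**Lemma 6.** *Let $0<\alpha\le7\pi/24$ and $1\le\lambda\le\lambda_0$. Define $R\in\,]0,\alpha]$, $A$ and $\Theta$ by*

$$\lambda(\tan R-\tau)=\tan\alpha-\tau,\qquad A=\lambda R,\qquad\Theta=\max\Big\{1,\ \frac{\tan R}{R\,(1+\frac25\lambda^{-2})}\Big\}.\tag{13}$$

*Then $A<1.07$ and*

$$A-\alpha\ge\frac{36}{25}\,\kappa\,\Theta\,A(A^2-R^2).\tag{14}$$

*Proof.* The number $R$ increases with $\alpha$. For fixed $\alpha$,

$$-\frac{d\log\tan R}{d\log\lambda}=1-\frac\tau{\tan R},\qquad\frac{d\log R}{d\log\tan R}=\frac{\sin2R}{2R}.\tag{15}$$

Hence $R$ decreases and $A$ increases with $\lambda$. The largest $A$ occurs at $\alpha=7\pi/24$, $\lambda=\lambda_0$, where $R=0.8160\ldots$ and $A=1.0622\ldots$.

Inequality (14) is trivial for $\lambda=1$, so let $\lambda>1$. We consider three cases.

(i) *Suppose $\alpha\le\pi/4$.* Then $\lambda\tan R=\tan\alpha\le1$. Since $\tan R/R\le1+\frac13\tan^2R$, we have $\Theta=1$. Put $k=\lambda^2-1$. From $\alpha=\int_0^R\lambda(1+k\sin^2s)^{-1}ds$ we get

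$$A-\alpha=\lambda k\int_0^R\frac{ds}{k+\sin^{-2}s}\ge\lambda k\int_0^R\frac{s^2\,ds}{1+Ms^2}\ge\frac{\lambda kR^3}{3(1+\frac35MR^2)},$$

where $M=k+\sin^{-2}R-R^{-2}$. The first inequality holds because $\sin^{-2}s-s^{-2}$ increases, and the second is Jensen's inequality. With $\phi=R\cot R$, we have $MR^2=A^2+\phi^2-1$. So it suffices to prove that

$$(0.24+0.048R^2)\big(1.2+1.8(A^2+\phi^2)\big)\le1.\tag{16}$$

We know that $A\le\min\{\lambda_0R,\phi\}$. Let $R_0=\operatorname{arccot}\lambda_0=0.6550\ldots$.

If $A$ is replaced by $\lambda_0R$, the left side of (16) increases with $R$, because $R^2+\phi^2=(R/\sin R)^2$. If $A$ is replaced by $\phi$, it decreases on $]0,\pi/4]$. Indeed, there $\pi/4\le\phi\le1$ and $d\phi/d(R^2)\le-1/3$, so its derivative with respect to $R^2$ is at most $0.048\cdot4.8-0.24\cdot2.4\cdot\pi/4<0$.

The worst case is therefore $R=R_0$ and $A=\phi=\lambda_0R_0$. Since $R_0^2<0.43$, the value there is less than $0.26064\cdot3.823<1$.

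(ii) *Suppose $\alpha=7\pi/24$.* For every $\alpha\ge\pi/4$, the first equation in (13) can be written as

$$\lambda\cos(2\alpha-R)=\cos R.\tag{17}$$

After division by $A-R$, inequality (14) becomes

$$\frac{\alpha-R}{A-R}+\frac{36}{25}\,\kappa\,\Theta R^2\lambda(\lambda+1)\le1.\tag{18}$$

By (17), $\sin(\alpha-R)=(1-1/\lambda)\cos R/(2\sin\alpha)$. Also $\alpha-R<0.101$, and $\cos(2\alpha-R)/R$ increases on $[0.816,\alpha]$. So the first term of (18) is at most

$$1.002\,\frac{\cos(2\alpha-R)}{2R\sin\alpha}\le1.002\,\frac{\cot\alpha}{2\alpha}<0.42.$$

In the present range, the two quantities in (15) are less than $0.8$ and $0.62$, and $d\log\kappa/d\log R<0.3$. The logarithmic derivatives of $\kappa R^2$ and $\kappa R\tan R$ with respect to $\log\lambda$ are thus at least $-1.45$. That of $\lambda(\lambda+1)$ is at least $1.5$. It follows that the second term of (18) increases with $\lambda$. At $\lambda_0$ it is less than $0.573$, and (18) follows.

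(iii) *Suppose $\pi/4<\alpha<7\pi/24$.* Fix $\lambda$ and use $R$ as the variable. By (17),

$$\frac{d\alpha}{dR}=\frac12\Big(1+\frac{\sin R}{\sqrt{\lambda^2-1+\sin^2R}}\Big),$$

which increases with $R$. So the left side of (14) is concave in $R$. The right side is convex, being the maximum of two power series in $R$ with nonnegative coefficients. By (i) and (ii), the inequality holds at both ends of the interval, hence throughout. □

## 6. Proof of the main result and some consequences

*Proof of Theorem 1(a).* The case $\alpha=\pi/2$ follows from the others by shrinking the $\alpha_i$ and using compactness. In view of Proposition 2, we assume that $\alpha\le7\pi/24$. In particular $\alpha^2<0.84$.

We may also assume that some unit vector $f$ is orthogonal to $K$ and to all the $z_i$. Indeed, one can work in $H\times\mathbb R$, project the resulting vector to $H$, and normalize it.

*Step 1. The zonotope.* For $e\in K\cap S_H$, let $z_i^\perp$ be the projection of $z_i$ onto $e^\perp$. Put

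$$q_i=\frac{z_i^\perp}{\max\{\|z_i^\perp\|,1/3\}},\qquad n_i=q_i+\sqrt{1-\|q_i\|^2}\,f.$$

The $n_i$ are unit vectors of $e^\perp$ depending continuously on $e$. Let $\Lambda$ be the standard simplex of $\mathbb R^m$. For $p\in\Lambda$ put

$$\mu=\max_{\varepsilon\in\{\pm1\}^m}\Big\|\sum_i\varepsilon_ip_in_i\Big\|>0,\qquad\lambda=\min\{\lambda_0,1/\mu\}.$$

Define $R$, $A$ and $\Theta$ by (13), and set

$$t_i=Ap_i,\qquad Z=\sum_i[-t_in_i,t_in_i].$$

Then $Z\subset RB_H$, because $A\mu\le R$. Finally, put

$$y_i=\max_{\xi\in Z}\operatorname{dist}[\xi,\mathbb Rn_i],\qquad\ell_i=\kappa\,y_i^2\,\frac{\tan t_i}{t_i}.$$

Every point of $Z$ lies on a segment of $Z$ of length $2t_i$ parallel to $n_i$. Hence $y_i^2+t_i^2\le R^2$. Since $R\le1$ and $t_i\cot t_i\ge1-t_i^2$, we obtain

$$\ell_i\le\kappa R^2<1.\tag{19}$$

We can therefore define a continuous map $\Phi$ by letting $\Phi(e,p)\in\Lambda$ be proportional to the vector $(\alpha_i/(1-\ell_i))_i$.

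*Step 2. The choice of $e$ and $p$.* Let $\mathcal X(e,p)$ consist of the vectors $x/\langle x,e\rangle-e$, where $x$ maximizes

$$\min_i\big(|\langle x,z_i\rangle|-\sin\alpha_i\big)$$

over $\exp_eZ$. This map has compact graph, since $Z$ varies continuously.

Each of these vectors has the form $(\tan\|\xi\|/\|\xi\|)\,\xi$ with $\xi\in Z$. So it lies both in $(\tan R/R)Z$ and in $(\tan R)B_H$. By (5),

$$\sum_k\langle X_k,u_k\rangle\le(\lambda\tan R)W,\qquad\sum_k\langle X_k,u_k\rangle\le(\tan R)U.$$

Combine these bounds with weights $1-\tau/\tan R$ and $\tau/\tan R$. By (13), the set $\mathcal X(e,p)$ is admissible.

Proposition 1 provides $e$ and $p$ such that $\Phi(e,p)=p$ and one of the maximizers belongs to $K^+$. We fix them. It now suffices to find some point of $\exp_eZ$ that satisfies (3).

*Step 3. The generators are long enough.* All $p_i$ are positive. We claim that

$$\sum_ip_i\ell_i\le\frac{36}{25}\,\kappa\,\Theta(A^2-R^2).\tag{20}$$

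If $\lambda=\lambda_0$, this follows from (19).

Otherwise $A\mu=R$. Apply Lemma 5 to the vectors $\pm n_i$, with the signs that attain $\mu$; their variance is $1-\mu^2$. The maximum defining $y_i$ is attained at a vertex of $Z$, and it is at most the distance from that vertex to any multiple of $n_i$. Hence

$$\sum_ip_i\Big(1+\frac25p_i^2\Big)y_i^2\le\frac{36}{25}(A^2-R^2).$$

Moreover, $\tan t/t\le\Theta(1+\frac25t^2/A^2)$ on $[0,R]$. This is true at the endpoints, and the left side is convex in $t^2$. The claim follows.

By (20) and Lemma 6, $\sum_it_i(1-\ell_i)\ge\alpha$. Since $\Phi(e,p)=p$, the terms of this sum are proportional to the $\alpha_i$. Thus

$$t_i(1-\ell_i)\ge\alpha_i\qquad(1\le i\le m).\tag{21}$$

*Step 4. An uncovered point.* Put $\beta_i=-\arcsin\langle z_i,e\rangle$ and $N=\{i:|\beta_i|<A\}$. For $i\in N$ we have $\cos\beta_i>\cos1.07>1/3$, so that

$$z_i=n_i\cos\beta_i-e\sin\beta_i.$$

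Choose signs $\varepsilon_i$, $i\in N$, that maximize

$$\frac1{\cos\|\xi\|}\prod_{i\in N}\max\{0,\cos(\beta_i+\varepsilon_it_i)\},\qquad\text{where }\ \xi=\sum_{i\in N}\varepsilon_it_in_i\in Z.\tag{22}$$

The maximum is positive, as one sees by taking $\varepsilon_i\beta_i\le0$. We show that $x=\exp_e\xi$ satisfies (3).

If $i\notin N$, then $\|\xi\|\le A-t_i$, while $e$ is at angular distance at least $A$ from the hyperplane orthogonal to $z_i$. So $x$ is at angular distance at least $t_i\ge\alpha_i$ from that hyperplane.

Now let $i\in N$, and write $t=t_i$ and $n=n_i$. Changing the signs of $z_i$, $n_i$ and $\beta_i$ if necessary, we assume that $\varepsilon_i=1$. Let $r$, $r'$, $D$ and $\beta$ be as in Lemma 4. Reversing $\varepsilon_i$ does not increase (22), so

$$0\le\cos(\beta_i+t)\cos r'-\cos(\beta_i-t)\cos r=D\sin2t\,\sin(\beta-\beta_i).$$

Hence $\beta_i\in[-A,\beta]$. Consider the sinusoid

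$$F(s)=\langle x,\ n\cos s-e\sin s\rangle.$$

By Lemma 4, the concavity of the sine, and (21),

$$F(\beta)\ge(1-\kappa y_i^2)\sin t\ge\sin(t-\kappa y_i^2\tan t)\ge\sin\alpha_i.$$

Next, $n\cos A+e\sin A=\exp_e((\pi/2-A)n)$. Since $\|\xi-tn\|\le A-t$, the angular distance from $x$ to this point is at most

$$|t+A-\pi/2|+A-t=\max\{\pi/2-2t,\ 2A-\pi/2\}\le\pi/2-\alpha_i.$$

Here we used $2A+\alpha<2.14+0.92<\pi$. Thus $F(-A)\ge\sin\alpha_i$ as well.

The interval $[-A,\beta]$ has length less than $\pi$, and $F$ is positive at both ends. So $F$ is positive, and hence concave, on this interval. We conclude that $\langle x,z_i\rangle=F(\beta_i)\ge\sin\alpha_i$. □

*Proof of Theorem 1(b).* Let $u,v\in K\cap S_H$ attain $\theta_{\max}(K)$. Then $K^+$ lies in the wedge

$$\{x:\langle x,u\rangle\ge0,\ \langle x,v\rangle\ge0\},\tag{23}$$

whose dihedral angle is $\pi-\theta_{\max}(K)$. The unit vectors of this wedge lie in the zone of that width around a bisecting hyperplane.

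Now take finitely many zones of smaller total width. Enlarge each of them slightly, keeping (2). Part (a) gives a unit vector of $K^+$ outside all the original zones. □

**Corollary 1.** *For $K\in\Xi(H)$ and $m\ge1$,*

$$\min_{z_1,\dots,z_m\in S_H}\ \max_{x\in K^+\cap B_H}\ \min_i|\langle x,z_i\rangle|=\sin\frac{\pi-\theta_{\max}(K)}{2m}.$$

*Proof.* If $K$ is pointed, the lower bound is Theorem 1(a) with equal $\alpha_i$; otherwise it is trivial. For the upper bound, cut (23) into $m$ equal wedges and take their bisecting hyperplanes. □

*Remark.* For $m=1$ this is the identity (1). Every self-dual cone has maximal angle $\pi/2$. So, for the positive orthant, the Lorentz cone and the cone of positive semidefinite matrices, the value is $\sin(\pi/(4m))$, whatever the dimension.

By a revolution cone we mean a set $\{u:\langle u,z\rangle\ge\|u\|\cos\alpha\}$ with $z\in S_H$ and $0\le\alpha<\pi/2$. Its maximal angle is $2\alpha$. For $x\in S_H$, the hyperplane $x^\perp$ meets it only at the origin exactly when $|\langle x,z\rangle|>\sin\alpha$.

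**Corollary 2.** *Let $K\in\Xi(H)$, let $C_1,\dots,C_m$ be revolution cones, and put*

$$\vartheta=\theta_{\max}(K)+\sum_i\theta_{\max}(C_i).$$

(a) *If $\vartheta<\pi$, some linear hyperplane meets each of these cones only at the origin.*

(b) *Suppose that the family is nonseparable, meaning that no such hyperplane has cones of the family on both sides. Then any two nonzero vectors of $K+C_1+\cdots+C_m$ form an angle of at most $\vartheta$.*

*Proof.* (a) Apply Theorem 1(a) with slightly enlarged angles. Since $K$ is pointed, the resulting $x$ can be moved slightly into the interior of $K^+$. Then $x^\perp$ is the required hyperplane.

(b) Suppose that $u$ and $v$ belong to the sum and form an angle larger than $\vartheta$. Then $u$ and $-v$ lie in a revolution cone $C_0$ with $\vartheta+\theta_{\max}(C_0)<\pi$. Apply (a) to the family enlarged by $C_0$. By nonseparability, $u$ and $v$ lie strictly on the same side of the resulting hyperplane. So do $u$ and $-v$, which is absurd. □

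Part (b) is an analogue, for maximal angles, of the circle covering theorem of Goodman and Goodman [5]. For families consisting of caps only, see [11].

## 7. Concluding remarks

The quantity $2\arcsin\rho(K)$ arose as a measure of the distance from $K$ to nonpointedness. Theorem 1 identifies it as the exact cost of covering the dual cone by zones. The threshold of 105 degrees has no geometric significance; it is a convenient value at which both constructions work.

Two questions are left open. First, we have not classified the optimal coverings. Second, Corollary 2(a) allows only one cone of arbitrary shape. We do not know whether it remains true for any finite family of closed convex cones whose maximal angles add up to less than $\pi$.

## References

1. Bang, T.: A solution of the "plank problem", Proceedings of the American Mathematical Society **2** (1951), 990-993.
2. Bognár, N.: On W. Fenchel's solution of the plank problem, Acta Mathematica Academiae Scientiarum Hungaricae **12** (1961), 269-270.
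3. Fejes Tóth, L.: Exploring a planet, American Mathematical Monthly **80** (1973), 1043-1044.
4. Glazyrin, A., Karasev, R., Polyanskii, A.: Covering by planks and avoiding zeros of polynomial mappings, International Mathematics Research Notices (2023), 11684-11700.
5. Goodman, A.W., Goodman, R.E.: A circle covering theorem, American Mathematical Monthly **52** (1945), 494-498.
6. Iusem, A., Seeger, A.: Computing the radius of pointedness of a convex cone, Mathematical Programming **111** (2008), 217-241.
7. Iusem, A., Seeger, A.: Antipodality in convex cones and distance to unpointedness, Applied Mathematics Letters **21** (2008), 1018-1023.
8. Jiang, Z., Polyanskii, A.: Proof of László Fejes Tóth's zone conjecture, Geometric and Functional Analysis **27** (2017), 1367-1377.
9. Kakutani, S.: A generalization of Brouwer's fixed point theorem, Duke Mathematical Journal **8** (1941), 457-459.
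10. Ortega-Moreno, O.: An optimal plank theorem, Proceedings of the American Mathematical Society **149** (2021), 1225-1237.
11. Polyanskii, A.: A cap covering theorem, Combinatorica **41** (2021), 695-702.
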